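# Worst-Case Expected Costs in Distributionally Robust Unit Commitment: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Duan, Jiang, Fang, and Liu state that the worst-case expected balancing cost over a confidence band for the distribution function equals the optimum of a linear program (LP) with four pairs of variables. This paper shows that the equality is false as stated and gives a short proof of a corrected theorem. For distinct samples, a monotone band, and a continuous V-shaped cost, we express both quantities as maxima over one scalar. The proof uses a sign comparison, one summation by parts, and finite LP duality. The LP is always an upper bound, and we characterize when it is exact. For the band of the original paper at a confidence level of 95% or higher, the bound is strict whenever the prices are positive and at least three samples lie on each side of zero. An LP of the same form, with size roughly the square root of the sample size, is exact.**

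***Index Terms*—Ambiguity, confidence band, distributionally robust optimization, probability box, unit commitment.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $s_1,\dots,s_n$ | Ordered samples of the forecasting error $\tilde s$. |
| $s_0,\ s_{n+1}$ | Endpoints of the estimated support. |
| $m$ | Number of nonpositive samples. |
| $\ell_k,\ u_k$ | Bounds on $\mathbb P[\tilde s\le s_k]$, written $\underline p_t^k,\overline p_t^k$ in [1]. |
| $g^{up},\ g^{dn}$ | Aggregate reserve procurement prices. |
| $C_{ls},\ C_{wc}$ | Load shedding and wind curtailment prices. |
| $[\underline s',\overline s']$ | Range of errors covered by reserves. |
| $\varphi,\ y_k$ | Balancing cost and its value $\varphi(s_k)$. |
| $W$ | Worst-case expected cost. |
| $V_{a,b}$ | Optimum of the LP with variables indexed by $a,\dots,b$. |
| $(x)^+$ | $\max\{x,0\}$. |

The time index is omitted throughout.

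## I. Introduction

Unit commitment (UC) fixes generation schedules before forecasting errors are known. A distributionally robust schedule accounts for these errors through the largest expected balancing cost over all distributions consistent with the data. Duan *et al.* [1] describe those distributions by a confidence band for the cumulative distribution function (CDF). Their main result, Lemma 4 (called Theorem 1 in their text), equates the worst-case cost with the optimum of an LP whose size does not depend on the number of samples.

The argument in [1] has two stages. The first dualizes an optimization problem over measures and discretizes a semi-infinite constraint. The second changes variables several times and applies a tangent-cone optimality condition to eliminate all but four pairs of multipliers. The second stage is incorrect.

CDF bands have also been studied under the name of probability boxes. The closest earlier work is by Utkin and Destercke [2], who use infinite-dimensional LP duality and a random-set representation. For a continuous band and a cost with one extremum, their Proposition 3 identifies an extremal CDF that follows one edge of the band, stays level, and then follows the other edge. Our formula for $W$ is the step-function version of theirs, and we do not claim that shape as new. A similar level construction appears in [3, Prop. 4]. Aigner *et al.* [4, App. C.2] give a finite version of the random-set argument, which selects the most expensive scenario at each quantile level. Bertsimas *et al.* [5, Prop. 7] solve the newsvendor problem over a Kolmogorov–Smirnov band in closed form for large enough samples.

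This paper makes two contributions. The first is a proof that needs neither duality over measures nor quantile functions. Once the value of the CDF at zero is fixed, each of its other values is optimized separately according to the sign of its coefficient. This one observation evaluates both the worst-case cost and the LP. The second contribution is the resulting correction of [1], which to our knowledge is new:

1) For distinct samples, a monotone band, and a continuous V-shaped cost, the LP of [1] is an upper bound, with a necessary and sufficient condition for equality. (safety)
2) For the band of [1] with $\alpha\le0.05$, positive prices, and at least three samples on each side of zero, equality always fails. Thus Lemma 4 of [1] cannot be proved as stated. (strictness)
3) Keeping more multipliers restores equality. For the band of [1], at most $2\lceil\sqrt{2n\ln(2/\tilde\alpha)}\rceil$ pairs are needed, where $\tilde\alpha$ is the pointwise significance level. (exactness)
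4) For that band, no LP of bounded size is exact for all positive reserve prices, if the prices enter only the right-hand side and the constant term, affinely, and the number of samples in $[\underline s',0]$ grows. (scalability)

Section II describes the ambiguity set, and Section III states the results. Section IV gives a counterexample that can be checked by hand, and Section V concludes. The main proof is in Appendix A.

## II. Ambiguity Set and Confidence Band

Let $s_0<s_1<\dots<s_{n+1}$, with $s_m\le0<s_{m+1}$ and $1\le m<n$. The samples are almost surely distinct under the continuity assumption of [1]. Let $\ell_k\le u_k$ be two nondecreasing sequences with $\ell_0=u_0=0$ and $\ell_{n+1}=u_{n+1}=1$. The ambiguity set is

$$
\mathcal P=\big\{\mathbb P\text{ on }[s_0,s_{n+1}]\ \big|\ \ell_k\le\mathbb P[\tilde s\le s_k]\le u_k,\ k=1,\dots,n\big\}. \tag{1}
$$

Theorem 1 holds for every such band. The particular choice in [1] is the *Dirichlet band* of Goldman and Kaplan [6]. If $U_{(1)}<\dots<U_{(n)}$ are the order statistics of $n$ independent uniform variables on $[0,1]$, then $\ell_k$ and $u_k$ are the $\tilde\alpha/2$ and $1-\tilde\alpha/2$ quantiles of $U_{(k)}$. For confidence level $1-\alpha$,

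$$
\tilde\alpha=\exp\!\big(-c_1-c_2\sqrt{\ln\ln n}-c_3(\ln n)^{c_4}\big),
$$

where $c_1=-2.75-1.04\ln\alpha$, $c_2=4.76-1.20\alpha$, $c_3=1.15-2.39\alpha$, and $c_4=-3.96+1.72\alpha^{0.171}$. For $\alpha\le0.05$ we have $c_1,c_3>0$ and $c_2\ge4.7$. Hence, for $n\ge6$,

$$
\tilde\alpha<\exp\!\big(-4.7\sqrt{\ln\ln n}\big)<e^{-3.57}<2^{-5}. \tag{2}
$$

The following lemma tells when two intervals of this band overlap. The proof of Theorem 1 does not use it.

*Lemma 1:* Consider the Dirichlet band, and let $1\le i<j\le n$ and $w=\lceil\sqrt{2n\ln(2/\tilde\alpha)}\rceil$.

1) If $\tilde\alpha<2^{-(j-i)}$, then $u_i>\ell_j$.
2) If $j-i\ge w$, then $u_i\le\ell_j$.

*Proof:* For 1), suppose $u_i\le p\le\ell_j$. The event $\{U_{(i)}>p\}\cup\{U_{(j)}<p\}$ then has probability at most $\tilde\alpha$. Given the other order statistics, $U_{(i)},\dots,U_{(j)}$ are $r=j-i+1$ independent uniform points of an interval, put in order. If each falls below $p$ with probability $\rho$, then all fall on the same side of $p$ with probability $\rho^r+(1-\rho)^r\ge2^{1-r}$. Thus $\tilde\alpha\ge2^{-(j-i)}$, a contradiction.

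For 2), Hoeffding's inequality [7] says that a binomial variable $B(n,p)$ deviates from $np$ by at least $n\epsilon$ in a given direction with probability at most $e^{-2n\epsilon^2}$. Choose $\epsilon$ so that this bound is $\tilde\alpha/2$. Since $\mathbb P[U_{(k)}\le p]=\mathbb P[B(n,p)\ge k]$, we get $\ell_j\ge j/n-\epsilon$ and $u_i\le i/n+\epsilon$. Finally, $w\ge2n\epsilon$. ■

## III. Evaluation of Worst-Case Costs

### A. Cost Function

Call $\varphi$ *V-shaped* if it is continuous, nonincreasing on $[s_0,0]$, and nondecreasing on $[0,s_{n+1}]$. The cost in [1, (28)–(30)] is

$$
\varphi(s)=\begin{cases}-g^{dn}s+(C_{wc}-g^{dn})(\underline s'-s)^+,& s\le0,\\[2pt] g^{up}s+(C_{ls}-g^{up})(s-\overline s')^+,& s\ge0,\end{cases} \tag{3}
$$

with nonnegative prices and $\underline s'<0<\overline s'$. Its successive slopes are $-C_{wc},-g^{dn},g^{up},C_{ls}$, so it is V-shaped. We seek

$$
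W=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\varphi(\tilde s)].
$$

The supremum need not be attained. Put $y_k=\varphi(s_k)$ and

$$
d_k=\begin{cases}y_{k-1}-y_k\ \ge0,&1\le k\le m,\\ y_k-y_{k+1}\ \le0,& m<k\le n.\end{cases} \tag{4}
$$

### B. Linear Programs

A *window* is a range of indices $[a,b]$ with $1\le a\le m<b\le n$. For each window, define

$$
\begin{aligned}
V_{a,b}=\min_{\underline\lambda,\overline\lambda\ge0}\quad& K+\sum_{k=a}^b\big(u_k\overline\lambda_k-\ell_k\underline\lambda_k\big)\\
\text{s.t.}\quad&\sum_{i=k}^b(\overline\lambda_i-\underline\lambda_i)\ge y_{k-1}-y_{b+1},\quad k=a,\dots,m+1,\\
&\sum_{i=k}^b(\overline\lambda_i-\underline\lambda_i)\ge y_k-y_{b+1},\quad\ \ \, k=m+1,\dots,b,
\end{aligned} \tag{5}
$$

where $K=y_{n+1}+\sum_{k<a}d_ku_k+\sum_{k>b}d_k\ell_k$. Sums over $k$ without explicit limits stay within $1,\dots,n$.

*Remark 1:* For the cost (3) and the window $[m-1,m+2]$, problem (5) is the LP [1, (32)]. The constraints agree directly. The constant in [1] is $g^{dn}s^{dn}+C_{wc}m^{dn}+g^{up}s^{up}+C_{ls}m^{up}$. Substituting [1, (33)–(36)] and using (3), the coefficient of $u_k$ is $y_{k-1}-y_k$ for $k\le m-2$, and that of $\ell_k$ is $y_k-y_{k+1}$ for $m+3\le k\le n$. The remaining term is $y_{n+1}$, so the constant is $K$. Lemma 4 of [1] is therefore the assertion $W=V_{m-1,m+2}$.

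### C. Main Result

For $\theta\in\Theta=[\ell_m,u_{m+1}]$, define

$$
G(\theta)=y_{n+1}+(y_m-y_{m+1})\theta+\sum_{k\le m}d_k\min\{u_k,\theta\}+\sum_{k>m}d_k\max\{\ell_k,\theta\}, \tag{6}
$$

$$
E(\theta)=\sum_{k<a}d_k(u_k-\theta)^++\sum_{k>b}|d_k|(\theta-\ell_k)^+\ \ge0. \tag{7}
$$

*Theorem 1:* For the ambiguity set (1), any V-shaped cost, and any window,

$$
W=\max_{\theta\in\Theta}G(\theta),\qquad V_{a,b}=\max_{\theta\in\Theta}\big[G(\theta)+E(\theta)\big]. \tag{8}
$$

Consequently $W\le V_{a,b}$, with equality if and only if $E$ vanishes at some maximizer of $G+E$. In particular, equality holds if

$$
u_{a-1}\le\ell_m\quad\text{and}\quad u_{m+1}\le\ell_{b+1}. \tag{9}
$$

*Proof:* See Appendix A. ■

### D. Exactness of the Linear Programs

The first corollary refutes the equality asserted in [1].

*Corollary 1:* Consider the Dirichlet band with $\alpha\le0.05$, and let $3\le m\le n-3$. For the cost (3) with all four prices positive, $V_{m-1,m+2}>W$. The same holds for any V-shaped cost with $d_{m-2}\ne0$ and $d_{m+3}\ne0$.

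*Proof:* Positive prices make $\varphi$ strictly monotone on each side of zero, so $c=\min\{d_{m-2},|d_{m+3}|\}>0$. Keeping two terms of (7) gives $E(\theta)\ge c\,(u_{m-2}-\ell_{m+3})$ for every $\theta$. This is positive by (2) and Lemma 1. Now apply (8). ■

To recover equality, let $a^*$ be the largest $a\le m$ and $b^*$ the smallest $b>m$ that satisfy (9). They exist because $u_0=0$ and $\ell_{n+1}=1$, and they do not depend on the prices.

*Corollary 2:* Under the assumptions of Theorem 1, $V_{a^*,b^*}=W$, and every window satisfies

$$
0\le V_{a,b}-W\le(u_{m+1}-\ell_m)\big(y_{a^*-1}-y_m+y_{b^*+1}-y_{m+1}\big). \tag{10}
$$

For the Dirichlet band, $b^*-a^*+1\le2\lceil\sqrt{2n\ln(2/\tilde\alpha)}\rceil$.

*Proof:* The equality follows from (9). In (7), terms with $k<a^*$ or $k>b^*$ vanish on $\Theta$, and every other term is at most $|d_k|(u_{m+1}-\ell_m)$. Summing over $a^*\le k\le b^*$ and telescoping gives (10). By Lemma 1, the indices $a=\max\{1,m+1-w\}$ and $b=\min\{n,m+w\}$ satisfy (9), which gives the size bound. ■

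*Remark 2:* In the UC model of [1], the $y_k$ are affine in the participation factors. They enter (5) only through $K$ and the right-hand side. Replacing the window $[m-1,m+2]$ by $[a^*,b^*]$ therefore keeps the model a mixed integer LP and makes its worst-case cost term exact.

### E. Limit on Scalability

The size of the exact LP in Corollary 2 depends on $n$. The next theorem shows that some growth is unavoidable.

*Theorem 2:* Consider the Dirichlet band and the cost (3), with $g^{up}>0$ and the penalty prices fixed. Let $q$ be an integer with $1\le q<m$, $\tilde\alpha<2^{-q}$, and $s_{m-q-1}\ge\underline s'$. Suppose that a minimization LP has optimum $W$ for every $g^{dn}>0$, and that $g^{dn}$ enters only its right-hand side and constant term, affinely. Then this LP has at least $\log_2q-1$ inequalities, counting sign constraints.

*Proof:* See Appendix B. ■

For fixed $\alpha\le0.05$, (2) gives $\tilde\alpha\to0$ as $n\to\infty$. Hence $q$ can be taken arbitrarily large if the number of samples in $[\underline s',0]$ also tends to infinity.

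## IV. Case Study

### A. A Six-Sample Counterexample

Take the samples $-5,-3,-1,1,3,5$ and $\alpha=0.05$. The support rule of [1] gives $[-6,6]$, and $m=3$. Set all four prices to 1, so that $\varphi(s)=|s|$. Here $\tilde\alpha\approx0.0159$, and

$$
\ell_6=(\tilde\alpha/2)^{1/6}\approx0.4467,\qquad u_1=1-\ell_6\approx0.5533.
$$

Thus $\ell_k<1/2<u_k$ for $k=1,\dots,6$. The distribution with mass $1/2$ at each of $\pm6$ belongs to $\mathcal P$. Since $\varphi\le6$ on the support, $W=6$.

The LP of [1] has window $[2,5]$ and constant $K=6+u_1-\ell_6$. Its right-hand sides are all nonpositive, so $\underline\lambda=\overline\lambda=0$ is feasible. The constraint for $k=2$ shows that every feasible point satisfies

$$
\sum_{k=2}^5\big(u_k\overline\lambda_k-\ell_k\underline\lambda_k\big)\ge\tfrac12\sum_{k=2}^5(\overline\lambda_k-\underline\lambda_k)\ge0.
$$

The optimum is therefore $K\approx6.107$. This exceeds not only $W$ but the cost of every possible outcome.

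### B. The Faulty Step

The proof in [1] minimizes a convex function of a vector $z\ge h$ in its equation (53). It infers from the partial derivatives in its equation (54) that $z^k=h^k$ for $k\le m-1$ and $k\ge m+3$. Those derivatives presuppose $z^{m-1}>z^m$ and $z^{m+2}<z^{m+3}$.

In the example, $h=(6,5,3,1,3,5,6)$. The best point with the asserted coordinates is $z=(6,5,5,5,5,5,6)$, where both strict inequalities fail and the objective is not differentiable. Raising the five equal coordinates together to 6 lowers the objective from $6+u_1-\ell_6$ to 6.

## V. Conclusion and Discussion

For a V-shaped cost, the worst-case expectation over (1) and the LP of [1] both reduce to a maximization over one scalar. The two objectives differ by the nonnegative term (7). This term arises because the LP requires the CDF to be monotone only inside its window.

The model of [1] remains safe, since it minimizes an upper bound on the worst-case cost, and (10) bounds the excess. What is lost is the combination of exactness and fixed size. We have not repeated the simulations of [1]. The bounds of Corollary 2 and Theorem 2 are far apart, and the smallest size of an exact LP is not determined here.

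## Appendix A: Proof of Theorem 1

Call $(F_1,\dots,F_n,\theta)$ *admissible* for the window $[a,b]$ if $F_k=u_k$ for $k<a$, $F_k=\ell_k$ for $k>b$, and

$$
\ell_k\le F_k\le u_k\quad(a\le k\le b),\qquad 0\le F_a\le\dots\le F_m\le\theta\le F_{m+1}\le\dots\le F_b. \tag{11}
$$

Let $\pi_{a-1},\dots,\pi_b$ be the successive increments of this chain. Thus $\pi_{a-1}=F_a$, $\pi_m=\theta-F_m$, and $\pi_{m+1}=F_{m+1}-\theta$. Summation by parts gives

$$
L:=K+\sum_{j=a-1}^b\pi_j(y_j-y_{b+1})=y_{n+1}+(y_m-y_{m+1})\theta+\sum_{k=1}^nd_kF_k. \tag{12}
$$

*Step 1: The maximum of $L$ over admissible points is $\max_\Theta(G+E)$.* Admissibility forces $\theta\in\Theta$. Fix such a $\theta$. For $a\le k\le m$ we have $d_k\ge0$ and $F_k\le\min\{u_k,\theta\}$. For $m<k\le b$ we have $d_k\le0$ and $F_k\ge\max\{\ell_k,\theta\}$. Setting every $F_k$ equal to its bound satisfies (11), because $\ell$ and $u$ are nondecreasing and $\ell_m\le\theta\le u_{m+1}$. This choice therefore maximizes $L$, and its value is $G(\theta)+E(\theta)$.

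*Step 2: For the window $[1,n]$, the maximum of $L$ is $W$.* Put $\pi_{n+1}=1-F_n$, so that $L=\sum_{j=0}^{n+1}\pi_jy_j$. Any $\mathbb P\in\mathcal P$ gives an admissible point through $F_k=\mathbb P[\tilde s\le s_k]$ and $\theta=\mathbb P[\tilde s\le0]$. Then $\pi_0,\dots,\pi_{n+1}$ are the probabilities of the cells

$$
[s_0,s_1],\ (s_1,s_2],\ \dots,\ (s_m,0],\ (0,s_{m+1}],\ \dots,\ (s_n,s_{n+1}].
$$

On cell $j$ we have $\varphi\le y_j$, so $\mathbb E_{\mathbb P}[\varphi]\le L$.

Conversely, given an admissible point, place mass $\pi_j$ at $s_j+\varepsilon$ for $j\le m$ and at $s_j$ for $j>m$. For small $\varepsilon>0$, this distribution has CDF value $F_k$ at $s_k$, so it lies in $\mathcal P$. Its expected cost tends to $L$ as $\varepsilon\to0$. Since $E=0$ for this window, Step 1 gives $W=\max_\Theta G$.

*Step 3: For any window, the maximum of $L$ is $V_{a,b}$.* We use finite LP duality [8]: if $\max\{\beta^{\top}\pi:A^{\top}\pi\le\gamma,\ \pi\ge0\}$ is feasible and bounded, it equals $\min\{\gamma^{\top}\lambda:A\lambda\ge\beta,\ \lambda\ge0\}$.

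Give the multiplier $\pi_j\ge0$ to the constraint of (5) with right-hand side $y_j-y_{b+1}$, for $j=a-1,\dots,b$. Name the successive partial sums of these multipliers $F_a,\dots,F_m,\theta,F_{m+1},\dots,F_b$. The constraints that contain $\overline\lambda_k$ and $\underline\lambda_k$ have multipliers summing to $F_k$, so the dual constraints are $\ell_k\le F_k\le u_k$. The dual problem is thus to maximize (12) subject to (11). By Step 1 it is feasible and bounded, and $V_{a,b}=\max_\Theta(G+E)$.

This proves (8), and $E\ge0$ gives $W\le V_{a,b}$. If $E$ vanishes at a maximizer of $G+E$, then $V_{a,b}\le W$. If $V_{a,b}=W$, then any maximizer of $G$ also maximizes $G+E$, and $E$ vanishes there. Finally, (9) makes $E$ zero on all of $\Theta$. ■

## Appendix B: Proof of Theorem 2

Write $g=g^{dn}$. By (4) and (6), $G$ is concave in $\theta$, and it is affine in $g$ for fixed $\theta$. Fix $k$ with $m-q\le k\le m-1$. Lemma 1 gives $u_k>\ell_m$, and the Dirichlet quantiles increase strictly, so $u_k$ is interior to $\Theta$. Put

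$$
R=y_{m+1}+\sum_{i>m,\ \ell_i<u_k}|d_i|,
$$

which is positive and does not depend on $g$. At $\theta=u_k$, the left slope of $G$ is $y_{k-1}-R=g|s_{k-1}|-R$. The right slope is at most $y_k-R=g|s_k|-R$. Hence $u_k$ is the unique maximizer of $G$ for all $g$ in the nonempty interval $(R/|s_{k-1}|,\,R/|s_k|)$.

On this interval, $W=G(u_k)$ is affine in $g$. Different $k$ give different affine functions, since otherwise the maximizer would not be unique. So $W$ has at least $q$ affine pieces.

We finish with the standard face-counting argument for extended formulations, as in [9]. Suppose the LP has $r$ inequalities. The epigraph of its optimum, as a function of $g$, is the projection of a polyhedron with $r+1$ inequalities. Distinct affine pieces lie on distinct edges of the epigraph, and their preimages are distinct faces of that polyhedron. A face is determined by the inequalities that are tight on it, so $q\le2^{r+1}$. ■
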